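\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\phi}{\varphi}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\PP}{\mathcal P}
\newcommand{\GG}{\mathcal G}
\newcommand{\cp}{\pmb{R}}
\newcommand{\MM}{\pmb{M}}
\newcommand{\TT}{\pmb{T}}
\newcommand{\IS}{\pmb{IS}}
\newcommand{\Spec}{\operatorname{Spec}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\w}[1]{\mathtt{#1}}

\title{Rooted Communication Patterns: \\ Set Agreement and Prime Spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A communication pattern is a set of graphs from which an adversary selects, in each round, the messages that arrive. It is \emph{rooted} if in each graph some agent has a path to all others. We characterize when rooted patterns, iterated or composed, let $n$ agents solve $k$-set agreement. For every $k$, the task is unsolvable if and only if a Sperner argument over one fixed field applies after any number of rounds. For $k=n-1$ the criterion only involves a single round. We attach a linear system to each pattern, and call the set of characteristics in which it has a solution the \emph{spectrum}. Rooted patterns together solve $(n-1)$-set agreement exactly when their spectra have no common element. For one rooted pattern, given as a list of graphs, this is decidable in polynomial time. With enough agents, every finite set of primes is a spectrum. Already for three agents there are two patterns that solve $2$-set agreement when alternated, although neither does so alone. If agents may also observe labels, then for every $n\geq3$ two rooted patterns that each fail to solve $(n-1)$-set agreement can together solve $2$-set agreement, but never consensus.
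\end{abstract}

\section{Introduction}\label{sec.intro}

In \emph{$k$-set agreement} \cite{chaudhuri} each of $n$ agents has an input and must decide on the input of some agent, in such a way that at most $k$ different values are decided. The case $k=1$ is consensus. The weakest nontrivial case $k=n-1$ is simply called \emph{set agreement}. Its impossibility in wait-free shared memory rests on Sperner's lemma, and is the origin of the topological approach to distributed computing \cite{BG,HS,SZ}.

Casta\~neda, van Ditmarsch, Rosenblueth, and Vel\'azquez \cite{CPL} treat a set of communication graphs, a \emph{communication pattern}, as an operation on Kripke models and on simplicial complexes. Iterating the operation gives the full-information protocol under an \emph{oblivious message adversary} \cite{AG,CGP}. They propose patterns as a means to study the computability of tasks such as set agreement. They also observe that patterns are not closed under composition. This suggests two questions. Can we read off from a pattern whether some number of rounds solves set agreement? And can a composition of patterns do what none of its factors can do, however often that factor is repeated? The answers turn out to depend on prime numbers. Let us first see this in a small case.

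\begin{example}\label{ex.intro}
Agents $1,2,3$ sit at a round table, with $i+1$ to the right of $i$ (modulo $3$). In a round, an agent hears no other agent ($\w o$), only its right neighbour ($\w r$), only its left neighbour ($\w l$), or both ($\w b$). A communication graph is thus a word of three letters. For instance, in $\w{olr}$ agents $2$ and $3$ hear agent $1$ and no other message arrives. Consider the patterns
\[\begin{array}{ll}
\MM: & \text{the 15 rotations of } \w{olr},\ \w{rlb},\ \w{rbl},\ \w{rbb},\ \w{lbb};\\
\TT: & \text{the 25 rotations of } \w{bbb},\ \w{obb},\ \w{olb},\ \w{obr},\ \w{llb},\ \w{rrb},\ \w{rll},\ \w{rrl},\ \w{rbl}.
\end{array}\]
No number of rounds of $\MM$ solves set agreement, because of a count modulo $2$. No number of rounds of $\TT$ solves it, because of a count modulo $3$. But if rounds of $\MM$ and $\TT$ alternate, neither count survives, and the agents solve the task. We prove this in Ex.~\ref{ex.MT}.
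\end{example}

We mainly consider \emph{rooted} patterns, where in every graph some agent has a path to all agents. These are exactly the patterns under which approximate agreement is solvable \cite{CFN}. All protocols are deterministic. Our results are as follows.
\begin{itemize}
\item For rooted patterns and every $k$, Sperner's argument is complete. If $k$-set agreement is unsolvable, then there is one field over which a chain-level form of that argument proves this for any number of rounds (Th.~\ref{th.complete}).
\item For set agreement the quantifier over rounds can be eliminated. The \emph{spectrum} of a pattern is the set of characteristics in which a linear system, with one unknown per graph, has a solution. A set of rooted patterns solves set agreement iff their spectra have empty intersection (Th.~\ref{th.spectrum}). For a single rooted pattern this is decidable in time polynomial in the list of its graphs (Cor.~\ref{cor.ptime}).
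\item When the number of agents varies, the spectra of rooted patterns are exactly the finite sets of primes and their complements (Th.~\ref{th.realize}). So no prime can be left out of these criteria. Nor can rootedness be dropped (Ex.~\ref{ex.nonrooted}).
\item The two characterizations also hold if agents observe labels in addition to messages. In that wider setting, for every $n\geq3$, two rooted patterns that each fail to solve $(n-1)$-set agreement can together solve $2$-set agreement (Th.~\ref{th.collapse}). The number $2$ is optimal (Prop.~\ref{prop.consensus}).
\end{itemize}

The paper is organized as follows. Sect.~\ref{sec.structures} defines the structures and discusses related work. Sect.~\ref{sec.sperner} proves the completeness theorem, and Sect.~\ref{sec.spectrum} develops spectra. Sect.~\ref{sec.gain} determines how much can be gained by composition. Sect.~\ref{sec.conclusion} lists remaining questions.

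\section{Structures}\label{sec.structures}

We fix a linearly ordered set $A$ of $n\geq2$ agents. A \emph{chromatic complex} is a nonempty simplicial complex, finite unless stated otherwise, with a colouring $\chi$ of its vertices that maps every facet bijectively to $A$. For a simplex $X$ and $B\subseteq\chi(X)$, $X|B$ is the face with colours $B$. A \emph{ridge} is a simplex that misses exactly one colour. Simplices are oriented by the order of their colours. The complex of all nonempty subsets of a set $B$ is $\Delta_B$, and $\Delta^k:=\Delta_{\{0,\dots,k\}}$.

A \emph{communication graph} is a reflexive relation $R$ on $A$. We write $Ra$ for the set of agents that $a$ hears, also called its \emph{view}. The graph is \emph{rooted} if some agent has a directed path to every agent. A \emph{communication pattern} $\cp$ is a nonempty set of communication graphs. We need a class of structures that contains the patterns and is closed under composition.

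\begin{definition}[Pattern complex]
A \emph{pattern complex} is a chromatic complex $P$ with a set $N(v)\subseteq A$ for each vertex $v$, such that $\chi(v)\in N(v)$. For a simplex $\tau$ we put $N(\tau):=\bigcup_{v\in\tau}N(v)$. A facet determines the graph in which $\chi(v)$ hears $N(v)$. We call $P$ \emph{rooted} if all these graphs are. A ridge $\rho$ is \emph{interior} if $N(\rho)=A$.
\end{definition}

We identify a communication pattern $\cp$ with the pattern complex with facets $\{(a,Ra)\mid a\in A\}$ for $R\in\cp$, where $N(a,Ra)=Ra$. In a general pattern complex, different vertices may have the same colour and the same set $N$. The agent then observes a \emph{label} in addition to its messages. Pattern complexes are a simplicial form of the arbitrary reading events of \cite{BS} and of the communication pattern models of \cite{VCR} without preconditions.

\begin{definition}[Update and composition]
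Let $C$ be a chromatic complex and $P$ a pattern complex. The \emph{update} $C\oslash P$ has a simplex
\[(\tau,X):=\{(v,X|N(v))\mid v\in\tau\}\]
for each $\tau\in P$ and $X\in C$ with $\chi(X)=N(\tau)$. A vertex $(v,X)$ has colour $\chi(v)$. For a subcomplex $L\subseteq C$, the subcomplex $L\oslash P$ consists of the $(\tau,X)$ with $X\in L$. The simplicial map $\pi:C\oslash P\to C$ sends $(v,X)$ to the vertex of $X$ with colour $\chi(v)$.

The \emph{composition} $P;Q$ of two pattern complexes is $P\oslash Q$ with $N(v,X):=N(X)$.
\end{definition}

For communication patterns this is the update of \cite{CPL}. We identify $(C\oslash P)\oslash Q$ with $C\oslash(P;Q)$, as in both a simplex is given by $\tau\in Q$, $\rho\in P$, and $X\in C$ with $\chi(\rho)=N(\tau)$ and $\chi(X)=N(\rho)$. The maps $\pi$ are compatible with this identification.

\begin{definition}[Solving $k$-set agreement]
A \emph{$k$-election} on $P$ assigns an agent $\ell(v)\in N(v)$ to each vertex $v$, such that $\ell$ takes at most $k$ values on each facet. A set $\PP$ of pattern complexes \emph{solves $k$-set agreement} if some finite composition of members of $\PP$, repetitions allowed, has a $k$-election. A single $P$ solves it if $\{P\}$ does.
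\end{definition}

This is the usual notion. Given an election, an agent in state $v$ decides on the input of $\ell(v)$. Conversely, run a protocol for the task with the agents' names as inputs. An agent can only decide on a name it has heard, since the inputs it has not heard might all equal its own. If the agents decide in every infinite run of a pattern, then by K\"onig's lemma they do so within a bounded number of rounds.

The vertices of a composition are full-information states, so we may specify an election by describing a protocol. Agents can ignore a round. Hence a finite set $\PP$ solves the task iff cycling through its members often enough does.

\begin{example}[Immediate snapshot]\label{ex.IS}
The pattern $\IS$ has a graph for each ordered partition of $A$, in which an agent hears its own block and all earlier blocks. The one-block partition gives the universal relation $U$. All these graphs are rooted and transitive. The complex is the standard chromatic subdivision of $\Delta_A$ \cite{HKR}. An interior ridge missing $a$ lies in exactly two facets, one obtained from the other by merging the block $\{a\}$ with the next block. Any two facets are connected by such steps.
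\end{example}

With these notions in place we turn to related work.

Consensus under oblivious adversaries was characterized by Coulouma, Godard, and Peters \cite{CGP}, and \cite{WPRSS} gives an explicit decision procedure. For $k$-set agreement there are results for omission faults \cite{GP}, and bounds for patterns closed under adding edges \cite{SC} and for other dynamic networks \cite{FNP}. Closest to Th.~\ref{th.spectrum} is the work of Coutouly and Godard \cite{CG23}. They characterize set agreement for all sets of runs of iterated immediate snapshot, oblivious or not. Our adversaries are oblivious, but may use arbitrary rooted graphs. The primes play no role for subsets of $\IS$ (Ex.~\ref{ex.ISspec}). There are also general characterizations of solvability by continuous maps on spaces of infinite runs \cite{ACN,CG24}. We know of no earlier decision procedure for set agreement under all rooted patterns.

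Chain-level impossibility proofs go back to Herlihy and Rajsbaum \cite{spans}. Prop.~\ref{prop.sound} is a version of their argument, and our contribution is the converse. A M\"obius band was used in \cite{GRH} to separate renaming from set agreement. Weak shared objects can be strong in combination \cite{LH}. More specifically, three-process loop agreement tasks are classified by a group with a distinguished element \cite{loop}, and Saraph and Herlihy \cite{SH} show that parallel composition corresponds to the product. It follows that the tasks with signatures $(\ZZ,2)$ and $(\ZZ,3)$ jointly implement set agreement. Ex.~\ref{ex.intro} obtains such an effect from message loss alone, and Th.~\ref{th.spectrum} says exactly when it occurs.

Several of our ideas come from cohomological dimension theory, surveyed in \cite{Dran}. The update resembles Williams' functor \cite{Williams}, and the iterates of $\MM$ and $\TT$ resemble Pontryagin's surfaces \cite{Pontryagin}. Our use of Hopf's theorem follows the proof of Alexandrov's theorem that covering dimension, when finite, equals integral cohomological dimension. Sect.~\ref{sec.gain} borrows from Edwards--Walsh resolutions the idea of replacing simplices by Eilenberg--MacLane spaces.

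\section{Sperner chains and $k$-set agreement}\label{sec.sperner}

A \emph{characteristic} is a prime or $0$. We write $\FF_p$ for the prime field of characteristic $p$, so that $\FF_0=\mathbb Q$. Cohomology has integer coefficients unless stated otherwise.

\subsection{Sperner chains}

Let $k\geq1$. The \emph{input complex} $\Psi_k$ has vertices $A\times\{0,\dots,k\}$. Its simplices are the nonempty partial functions from $A$ to $\{0,\dots,k\}$. Those that are not surjective form a subcomplex $\partial\Psi_k$. For a pattern complex $P$ let
\[E_k(P):=\Psi_k\oslash P,\qquad \partial E_k(P):=\partial\Psi_k\oslash P.\]
A simplex outside $\partial E_k(P)$ is called \emph{full}: its agents have together heard all $k+1$ values. The simplicial map $\val:E_k(P)\to\Delta^k$ sends each vertex to that agent's own input. It maps $\partial E_k(P)$ to the boundary $\partial\Delta^k$.

\begin{definition}[Sperner chain]
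For a $k$-chain $z$ of $E_k(P)$, define $\omega(z)$ by $\val_\# z=\omega(z)\cdot[0,\dots,k]$. A \emph{Sperner $k$-chain} of $P$ over a field $F$ is a $k$-chain $z$ with coefficients in $F$ such that $\partial z$ is supported on $\partial E_k(P)$ and $\omega(z)\neq0$.
\end{definition}

A chain map $\phi:C_*(P;F)\to C_*(\Delta_A;F)$ is \emph{admissible} if it preserves augmentation and $\phi(\tau)$ is supported on $\Delta_{N(\tau)}$ for all $\tau$.

\begin{proposition}\label{prop.sound}
If $P$ has an admissible chain map over $F$ that is zero in degree $k$, then $P$ has no Sperner $k$-chain over $F$. This applies to every field if $P$ has a $k$-election.
\end{proposition}
\begin{proof}
In a simplex $(\tau,X)$ of $E_k(P)$, the function $X$ is a simplicial map $\Delta_{N(\tau)}\to\Delta^k$. Put $\Phi(\tau,X):=X_\#\phi(\tau)$. Both $\Phi$ and $\val_\#$ are augmentation-preserving chain maps, carried by the assignment to $(\tau,X)$ of the simplex on the values of $X$. The acyclic carrier theorem \cite[\S13]{Munkres} gives $\val_\#-\Phi=\partial D+D\partial$, where $D$ has the same carrier.

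Let $z$ be a $k$-chain with $\partial z$ supported on $\partial E_k(P)$. Then $\Phi z=0$ by assumption. Also $Dz=0$, as $\Delta^k$ has no $(k+1)$-simplices, and $D\partial z=0$, as $\partial\Delta^k$ has no $k$-simplices. So $\val_\#z=0$.

A $k$-election is a simplicial map $P\to\Delta_A$ that is degenerate on all $k$-simplices. It therefore induces a chain map as required.
\end{proof}

\begin{proposition}\label{prop.descent}
If $P$ has a Sperner $(k+1)$-chain over $F$, it has a Sperner $k$-chain over $F$.
\end{proposition}
\begin{proof}
Let $z$ be a Sperner $(k+1)$-chain. Let $z'$ be the part of $\partial z$ on the simplices $(\tau,X)$ where $X$ has exactly the values $0,\dots,k$. This is a chain of $E_k(P)$. No simplex of $\partial z$ has heard all $k+2$ values, so every simplex of $\partial z-z'$ misses one of $0,\dots,k$. The same then holds for the simplices of $\partial z'=-\partial(\partial z-z')$. Also, $\partial z-z'$ does not contribute to the coefficient of $[0,\dots,k]$ in $\val_\#\partial z=\partial\val_\#z$. Hence $\omega(z')=\pm\omega(z)\neq0$.
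\end{proof}

\subsection{Completeness}

The integral cochain $\omega$ is a cocycle that vanishes on $\partial E_k(P)$. Its class is the \emph{obstruction}
\[o_k(P)\in H^k(E_k(P),\partial E_k(P)).\]
Note that $o_k(P;Q)=\pi^*o_k(P)$. Over a field, a relative cocycle vanishes on all relative cycles iff it is a relative coboundary. Extending scalars to $\mathbb Q$, and using the exact coefficient sequence $0\to\ZZ\to\ZZ\to\FF_p\to0$ for a prime $p$, we get:
\begin{equation}\label{eq.fields}
\begin{array}{l}
P\text{ has no Sperner $k$-chain over }\mathbb Q\text{ iff }o_k(P)\text{ has finite order;}\\
P\text{ has no Sperner $k$-chain over }\FF_p\text{ iff }o_k(P)\text{ is divisible by }p.
\end{array}
\end{equation}
A nonzero element may have finite order and be divisible by every prime, as $2\in\ZZ/4$ shows. The next proposition allows us to remove such elements by further rounds. It says that once the agents can solve $(k+1)$-set agreement, the obstruction governs all classes of degree $k$ on all complexes.

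\begin{proposition}\label{prop.transfer}
Let $S$ and $P$ be pattern complexes, where $S$ has a $(k+1)$-election. Let $C$ be a chromatic complex with a subcomplex $L$. Then every element in the image of
\[\pi^*:H^k(C,L)\to H^k\bigl(C\oslash(S;P),\,L\oslash(S;P)\bigr)\]
is the image of $o_k(P)$ under a group homomorphism defined on $H^k(E_k(P),\partial E_k(P))$.
\end{proposition}
\begin{proof}
Write $C':=C\oslash S$ and $L':=L\oslash S$, and let $\ell$ be the election. Define $g:C'\to C$ by sending $(v,X)$ to the vertex of $X$ with colour $\ell(v)$. Both $g$ and $\pi$ map a simplex $(\tau,X)$ into $X$. They are therefore contiguous maps of pairs $(C',L')\to(C,L)$, and induce the same map in cohomology. The image of any simplex under $g$ has at most $k+1$ vertices.

Fix a $k$-simplex $\sigma$ of $C$ outside $L$, and number its vertices $0,\dots,k$ in order. For $X\in C'$ with $g(X)=\sigma$, let $X^\sigma\in\Psi_k$ give agent $\chi(y)$ the number of $g(y)$, for each $y\in X$. On the simplices of $C'\oslash P$ define
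\[t_\sigma(\tau,X):=\begin{cases}(\tau,X^\sigma)&\text{if }g(X)=\sigma,\\0&\text{otherwise.}\end{cases}\]
We check that this is a chain map
\[C_*(C'\oslash P,L'\oslash P)\to C_*(E_k(P),\partial E_k(P)).\]
It is zero on $L'\oslash P$, because $g(L')\subseteq L$. If $g(X)=\sigma$, then a face $(\tau',X')$ of $(\tau,X)$ satisfies $g(X')=\sigma$ exactly when the corresponding face of $(\tau,X^\sigma)$ is full. So $t_\sigma$ commutes with the relative boundary on $(\tau,X)$. If $g(X)\neq\sigma$, then $g(X)$ does not contain $\sigma$, since it has at most $k+1$ vertices. So $t_\sigma$ is zero on $(\tau,X)$ and on all its faces.

Let $\sigma^*$ be the cochain that is $1$ on $\sigma$ and $0$ elsewhere. Then $\omega\circ t_\sigma=\sigma^*\circ g_\#\circ\pi_\#$, where now $\pi:C'\oslash P\to C'$. Indeed, on a $k$-simplex $(\tau,X)$ both sides are zero unless $g$ maps $X|\chi(\tau)$ bijectively to $\sigma$, and then both are the sign of this bijection.

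Finally, let $u=\sum_\sigma u_\sigma\sigma^*$ be a relative $k$-cocycle of $(C,L)$. The homomorphism induced by the chain map $\sum_\sigma u_\sigma t_\sigma$ sends $o_k(P)$ to the class of $u\circ g_\#\circ\pi_\#$. This is the image of $[u]$ under the map in the statement.
\end{proof}

To turn a vanishing obstruction into a protocol we use two known facts. The first is \emph{Hopf's extension theorem} \cite[Sect.~8.1]{Spanier}. Let $(K,L)$ be a finite simplicial pair in which all simplices outside $L$ have dimension at most $k$, and let $s$ generate $\tilde H^{k-1}(S^{k-1})$. A continuous map $f:|L|\to S^{k-1}$ extends to $|K|$ iff $\delta f^*s=0$ in $H^k(K,L)$. (For $k=1$ this is elementary: the condition says that no path in $K$ joins points of $L$ with different images.)

The second is due to Charron-Bost, F\"ugger, and Nowak \cite{CFN}. It is the only step in the proof of Th.~\ref{th.complete} that needs rootedness.

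\begin{proposition}[\cite{CFN}]\label{prop.average}
Let $P$ be rooted and $\varepsilon>0$, and let the agents hold points of a normed space. In a number of rounds of $P$ that depends only on $n$ and $\varepsilon$, they can reduce the diameter of their points to at most $\varepsilon$ times its initial value. Each agent ends with a convex combination of initial points that it has heard.
\end{proposition}
\begin{proof}
Let the agents relay their points for $n-1$ rounds. For two agents, trace backwards, round by round, the two sets of agents whose states reach them. While the sets are disjoint, one of them lacks the root of the next graph considered, and therefore grows. So they meet within $n-1$ rounds. Now let each agent take the mean of the points it has heard. Any two means give weight at least $1/n$ to a common point, so the diameter is multiplied by at most $1-1/n$. Repeat this.
\end{proof}

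\begin{theorem}\label{th.complete}
Let $1\leq k<n$, and let $\PP$ be a set of pattern complexes at least one of which is rooted. Then $\PP$ does not solve $k$-set agreement iff there is a characteristic $p$ such that every composition of members of $\PP$ has a Sperner $k$-chain over $\FF_p$.
\end{theorem}
\begin{proof}
From right to left this is Prop.~\ref{prop.sound}. For the other direction, assume that for every characteristic $p$ some composition $P_p$ has no Sperner $k$-chain over $\FF_p$. We show by downward induction on $k$ that $\PP$ solves $k$-set agreement.

There is a composition $S$ with a $(k+1)$-election. For $k=n-1$, take any member of $\PP$ and $\ell=\chi$. For smaller $k$, the assumption also holds for $k+1$ by Prop.~\ref{prop.descent}, and we apply the induction hypothesis.

\medskip
{\bf Step 1: the integral obstruction vanishes.} By (\ref{eq.fields}), $o_k(P_0)$ has finite order $m$, and $o_k(P_p)$ is divisible by $p$ for each prime $p$. Suppose that $o_k(Q)=d\cdot u$ for a composition $Q$, an integer $d$, and a class $u$. Then
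\[o_k(Q;S;P_p)=d\cdot\pi^*u.\]
By Prop.~\ref{prop.transfer}, applied to $(E_k(Q),\partial E_k(Q))$, the class $\pi^*u$ is divisible by $p$ if $p$ is prime, and is annihilated by $m$ if $p=0$. Start with any composition, and append $S;P_p$ once for each prime factor $p$ of $m$, counted with multiplicity. The obstruction is now divisible by $m$. Then append $S;P_0$. We obtain a composition $Q$ with $o_k(Q)=0$.

\medskip
{\bf Step 2: inputs from $\{0,\dots,k\}$.} Let $L:=\partial E_k(Q)$, and let $K$ be the union of $L$ and the $k$-skeleton of $E_k(Q)$. For the map $\val:|L|\to|\partial\Delta^k|$, the class in Hopf's theorem is, by naturality and up to sign, the restriction of $o_k(Q)$ to $(K,L)$. So $\val$ extends to a continuous map $f:|K|\to|\partial\Delta^k|$. We represent points by barycentric coordinates. By uniform continuity there is an $\varepsilon>0$ such that the images of points at distance at most $\varepsilon$ differ by less than $1/(k+1)$ in each coordinate.

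The protocol is as follows. The agents run $Q$, after which they hold the vertices of a facet of $E_k(Q)$. They run $S$, and each adopts the vertex of the agent it elects. The adopted vertices span a simplex of dimension at most $k$, which belongs to $K$. Using a rooted member of $\PP$ and Prop.~\ref{prop.average}, they move to points $x_a$ of this simplex at mutual distance at most $\varepsilon$. Agent $a$ decides on the index of a largest coordinate of $f(x_a)$.

Some coordinate $i$ of $f(x_a)$ is zero. For every agent $b$, coordinate $i$ of $f(x_b)$ is then below $1/(k+1)$, and so is not largest. Hence nobody decides on $i$, and at most $k$ values are decided.

Moreover, every agent decides on a value it has heard. This is clear if it has heard all values. If $a$ has heard only the values in a proper subset $V$, then $x_a$ lies in a simplex of $L$ all of whose inputs are in $V$. So $f(x_a)=\val(x_a)\in|\Delta_V|$, and the decision is in $V$.

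\medskip
{\bf Step 3: names as inputs.} The agents first run $S$ and adopt the elected names, so that at most $k+1$ names are held. They then go through one phase for each $V\subseteq A$ of size $k+1$. In that phase they run the rounds of Step 2, with their current names as inputs and with $V$ in the role of $\{0,\dots,k\}$. An agent that hears only inputs from $V$ in this phase adopts the decision of Step 2. Any other agent keeps its current name.

In each phase the set of names held can only shrink. If it equals $V$ at the start of the phase for $V$, it loses an element. So at most $k$ names remain at the end. Each agent holds a name it has heard, and we have a $k$-election.
\end{proof}

\section{The spectrum of a communication pattern}\label{sec.spectrum}

Th.~\ref{th.complete} refers to infinitely many compositions. For set agreement we now replace this by a finite condition on each pattern.

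\subsection{Weightings and composition}

\begin{definition}[Weighting, spectrum]
A \emph{weighting} of $P$ over a field $F$ is a function $z$ from the facets of $P$ to $F$ such that
\[\sum_{\tau}z(\tau)=1\qquad\text{and}\qquad\sum_{\tau\supseteq\rho}z(\tau)=0\ \text{ for every interior ridge }\rho.\]
We call the first sum the \emph{total} of $z$, and the other conditions the \emph{ridge equations}. The \emph{spectrum} $\Spec(P)$ is the set of characteristics $p$ such that $P$ has a weighting over $\FF_p$.
\end{definition}

For a communication pattern the ridge equations have an epistemic reading. Take a graph in which $a$ is heard by another agent. The graphs that the group $B=A\setminus\{a\}$ cannot distinguish from it must have weights summing to zero. These are the graphs over which the conjunction ranges in the reduction axiom $\mathbf C^4$ of \cite{CPL}, in the instances that turn the distributed knowledge $D_B$ into $D_A$.

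\begin{proposition}\label{prop.weight}
$P$ has a Sperner $(n-1)$-chain over $F$ iff it has a weighting over $F$.
\end{proposition}
\begin{proof}
A simplex $(\tau,X)$ of $E_{n-1}(P)$ is full iff $N(\tau)=A$ and $X$ is a bijection. The relative chain complex is thus a direct sum with one summand for each bijection $X$. In each summand an $(n-1)$-chain is a function on the facets of $P$. All facets containing a given ridge induce the same sign on it, since the sign depends only on the missing colour. So the relative cycles are the solutions of the ridge equations. On this summand $\omega$ is the total multiplied by the sign of $X$. Hence a Sperner chain exists iff some solution has a nonzero total, which we can scale to $1$.
\end{proof}

\begin{proposition}\label{prop.compose}
$\Spec(P;Q)=\Spec(P)\cap\Spec(Q)$.
\end{proposition}
\begin{proof}
The facets of $P;Q$ are the pairs $(\tau,X)$ of a facet $\tau$ of $Q$ and a facet $X$ of $P$. Its interior ridges $(\rho,Y)$ missing agent $a$ are of two kinds:
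\begin{enumerate}
\item[(i)] $\rho$ is an interior ridge of $Q$ missing $a$, and $Y$ is a facet of $P$;
\item[(ii)] $\rho$ is a non-interior ridge of $Q$ missing $a$, and $Y$ is an interior ridge of $P$ missing $a$.
\end{enumerate}
In both cases $(\rho,Y)$ is a face of $(\tau,X)$ iff $\rho\subseteq\tau$ and $Y\subseteq X$.

Given weightings $z_P$ and $z_Q$, put $z(\tau,X):=z_Q(\tau)z_P(X)$. Its total is $1$. Its sum over a ridge is a product of two sums, of which the first is zero in case (i) and the second in case (ii).

Conversely, let $z$ be a weighting of $P;Q$. By (i), each function $z(\cdot,X)$ satisfies the ridge equations of $Q$. One of them has a nonzero total, so $Q$ has a weighting. Next put $z_P(X):=\sum_\tau z(\tau,X)$, which has total $1$. For an interior ridge $Y$ of $P$ missing $a$,
\[\sum_{X\supseteq Y}z_P(X)=\sum_\rho\ \sum_{X\supseteq Y}\ \sum_{\tau\supseteq\rho}z(\tau,X),\]
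where $\rho$ ranges over the ridges of $Q$ missing $a$. The term for $\rho$ is zero by (i) if $\rho$ is interior, and by (ii) if it is not.
\end{proof}

\begin{theorem}\label{th.spectrum}
Let $\PP$ be a set of pattern complexes at least one of which is rooted. Then $\PP$ solves set agreement iff $\bigcap_{P\in\PP}\Spec(P)=\emptyset$.
\end{theorem}
\begin{proof}
By Props.~\ref{prop.weight} and \ref{prop.compose}, every composition has a Sperner $(n-1)$-chain over $\FF_p$ iff $p$ is in the spectrum of every member. Now apply Th.~\ref{th.complete}.
\end{proof}

\begin{corollary}\label{cor.ptime}
Given a set of agents and the list of graphs of a rooted communication pattern $\cp$, it is decidable in polynomial time whether $\cp$ solves set agreement.
\end{corollary}
\begin{proof}
There are at most $n|\cp|$ interior ridges. Let $H$ be the quotient of $\ZZ^{\cp}$ by the coefficient vectors of their equations, and let $x\in H$ be the class of the all-ones vector. Then $p\in\Spec(\cp)$ iff some homomorphism $H\to\FF_p$ is nonzero on $x$.

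The Smith normal form, with its transformation matrices, is computable in polynomial time \cite{KB}. It gives $H\cong\ZZ^r\oplus\ZZ/d_1\oplus\dots\oplus\ZZ/d_s$ with all $d_i\geq2$, and coordinates $x=(x_0,x_1,\dots,x_s)$ with $x_0\in\ZZ^r$. The spectrum is empty iff $x_0=0$ and, for each $i\geq1$, every prime factor of $d_i$ divides $x_i$. The latter says that $d_i$ divides $x_i^{\lceil\log_2d_i\rceil}$, which can be tested without factoring.
\end{proof}

\subsection{Examples of spectra}

\begin{example}[Immediate snapshot, revisited]\label{ex.ISspec}
Give an ordered partition with $j$ blocks the weight $\eta:=(-1)^{n-j}$. By Ex.~\ref{ex.IS}, the solutions of the ridge equations of $\IS$ are exactly the multiples of $\eta$. In the total of $\eta$, all partitions cancel in pairs except those with last block $\{a\}$, for a fixed $a$. By induction on $n$ the total is $1$. So $\Spec(\IS)$ contains every characteristic, and adding $\IS$ to a nonempty set of rooted patterns does not help to solve set agreement.

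No nonzero multiple of $\eta$ vanishes on any facet. So every nonempty proper subset of $\IS$ has empty spectrum and solves set agreement, in accordance with \cite{CG23}.
\end{example}

\begin{example}[The round table, revisited]\label{ex.MT}
All graphs in Ex.~\ref{ex.intro} are rooted. A ridge is given by the letters of two cyclically consecutive agents. It is interior unless these read $\w{oo}$, $\w{ol}$, $\w{ro}$, or $\w{rl}$. Table~\ref{table} lists the interior ridges and the graphs that contain them.

\begin{table}[h]
\[\begin{array}{c|l|l}
\text{ridge}&\text{graphs of }\MM&\text{graphs of }\TT\\\hline
\w{bb}&\w{rbb},\ \w{lbb}&\w{bbb},\ \w{obb}\\
\w{bo}&&\w{obb},\ \w{olb}\\
\w{ob}&&\w{obb},\ \w{obr}\\
\w{lb}&\w{rlb},\ \w{lbb}&\w{olb},\ \w{llb}\\
\w{br}&\w{rlb},\ \w{rbb}&\w{obr},\ \w{rrb}\\
\w{ll}&&\w{llb},\ \w{rll}\\
\w{rr}&&\w{rrb},\ \w{rrl}\\
\w{bl}&\w{rbl},\ \w{lbb}&\w{llb},\ \w{rbl}\\
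\w{rb}&\w{rbl},\ \w{rbb}&\w{rrb},\ \w{rbl}\\
\w{lr}&\w{olr},\ \w{rbl}&\w{rll},\ \w{rrl},\ \w{rbl}
\end{array}\]
\caption{Interior ridges and the graphs containing them, up to rotation}\label{table}
\end{table}

In $\MM$ every interior ridge lies in two graphs, which must have opposite weights. The table shows that each graph is linked in this way to a rotation of $\w{rlb}$. The walk $\w{rlb},\w{blb},\w{brb},\w{brl}$ leads from $\w{rlb}$ to its rotation in three steps, and hence back to itself in nine. So the solutions of the ridge equations are the constants $t$ with $2t=0$. The total is $15t$. Therefore $\Spec(\MM)=\{2\}$.

In $\TT$, let $\w{bbb}$ have weight $t$. The first nine rows hold iff the rotations of $\w{obb}$, $\w{llb}$, and $\w{rrb}$ have weight $-t$ and all other graphs have weight $t$. The last row then says that $3t=0$. The total is $7t$. Therefore $\Spec(\TT)=\{3\}$.

The claims of Ex.~\ref{ex.intro} now follow from Th.~\ref{th.spectrum}.
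\end{example}

\begin{example}[Rootedness is needed]\label{ex.nonrooted}
Take six agents in two groups of three, with no messages between the groups. In each round the adversary chooses any graph of $\MM$ for the first group and any graph of $\TT$ for the second. Summing a weighting over the choices for one group gives a weighting for the other group. So the spectrum is contained in $\{2\}\cap\{3\}=\emptyset$. Yet set agreement is unsolvable. Whatever the protocol and the number of rounds, each group has a run in which it decides on its own three names, and the two runs can occur together.
\end{example}

\subsection{Which spectra occur}

An integer linear system that is solvable over $\mathbb Q$ is solvable over all but finitely many $\FF_p$. One that is unsolvable over $\mathbb Q$ is solvable over only finitely many. So a spectrum is a finite set of primes, or the complement of one in the set of characteristics. There is no other restriction, even without labels.

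\begin{theorem}\label{th.realize}
Let $m\geq1$ and $n\geq6+\log_2m$. There is a rooted communication pattern for $n$ agents whose spectrum is the set of prime divisors of $m$, and there is one whose spectrum is the complement of that set.
\end{theorem}
\begin{proof}
We remove the graph $U$ from $\IS$, and put in its place a set of graphs that can do its work only in the desired characteristics.

\medskip
{\bf Replacing $U$.} Let $A=\ZZ/n$. A view of agent $a$ is \emph{special} if it contains $a,a+1,a+2$ but not $a+3$. It is \emph{allowed} if it is special or equal to $A$. Each agent has $2^{n-4}+1\geq2m+2$ allowed views. Let $W$ be any set of graphs with allowed views such that $U\in W$. In these graphs $a$ hears $a+1$, so they are rooted and all their ridges are interior.

Suppose that a ridge of a graph in $W$ contains a special view of $a$. It also contains the view of $a+1$ or of $a+2$, and that view contains $a+3$. This violates transitivity, so the ridge does not occur in $\IS$. Hence $W\cap\IS=\{U\}$, and the only ridges common to $W$ and $\IS$ are those of $U$.

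Let $\cp:=(\IS\cup W)\setminus\{U\}$. We claim:
\begin{center}
$(*)$ \ $\cp$ has a weighting over $F$ iff the ridge equations of $W$\\ have a solution $y$ over $F$ with $y(U)\neq0$.
\end{center}
We extend all functions by zero to $\IS\cup W$. Every solution $y$ for $W$ has total $0$, as the ridges missing a fixed agent partition $W$. If $y(U)\neq0$, scale $y$ so that $y(U)=-\eta(U)$, with $\eta$ as in Ex.~\ref{ex.ISspec}. Then $\eta+y$ is a weighting of $\cp$.

Conversely, let $z$ be a weighting of $\cp$. The facets of $\IS\setminus\{U\}$ are still connected through interior ridges, since any two neighbours of $U$ are joined by a walk
\[(a\mid\text{rest}),\quad(a\mid b\mid\text{rest}),\quad(ab\mid\text{rest}),\quad(b\mid a\mid\text{rest}),\quad(b\mid\text{rest}).\]
The connecting ridges do not occur in $W$. So $z=t\eta$ on $\IS\setminus\{U\}$ for some $t$. Then $y:=z-t\eta$ is supported on $W$ and satisfies its ridge equations. Comparing totals gives $t=1$, and thus $y(U)=-\eta(U)\neq0$. This proves $(*)$.

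\medskip
{\bf Choosing $W$.} Put $s:=m+1$. Let $I\subseteq\{0,1\}^s$ consist of the $s$ unit vectors and the all-ones vector $\mathbf 1$, and possibly the zero vector $\mathbf 0$. Fix three agents $a,b,c$. Choose distinct allowed views $\alpha_e$ for $a$ ($e\in I$), $\beta_j$ for $b$ ($j\in\ZZ/s$), and $\gamma_j^0,\gamma_j^1$ for $c$ ($j\in\ZZ/s$). For each other agent choose two views, namely $A$ and a special one. Let $W$ consist of the graphs in which the views of $a,b,c$ are
\[(\alpha_e,\beta_j,\gamma_j^{e_j})\quad\text{or}\quad(\alpha_e,\beta_{j+1},\gamma_j^{e_j})\qquad(e\in I,\ j\in\ZZ/s),\]
and in which each other agent has either of its two views. For any prescribed $e\in I$ we can name the views so that $U\in W$ and $\alpha_e=A$.

The ridges missing one of the other agents say that switching its view changes the sign of $y$. So we may fix all those views to $A$. The ridges missing $b$ or $c$ say that for each $e$ there is a $t_e$ such that $y=t_e$ on all triples of the first form and $y=-t_e$ on all triples of the second form. The ridges missing $a$ then say that
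\[\sum_{e\in I,\ e_j=i}t_e=0\qquad\text{for all }j\in\ZZ/s\text{ and }i\in\{0,1\}.\]
The equations with $i=1$ say that $t_e=-t_{\mathbf 1}$ for each unit vector $e$.

If $\mathbf 0\notin I$, the equations with $i=0$ become $m\,t_{\mathbf 1}=0$. Taking $\alpha_{\mathbf 1}=A$, we get from $(*)$ a weighting exactly when $m=0$ in $F$. If $\mathbf 0\in I$, they become $t_{\mathbf 0}=m\,t_{\mathbf 1}$. Taking $\alpha_{\mathbf 0}=A$, we get a weighting exactly when $m\neq0$ in $F$.
\end{proof}

Consequently, monotonicity is the only constraint on which combinations of patterns succeed.

\begin{corollary}
Let $\mathcal U$ be a family of nonempty subsets of $\{1,\dots,r\}$ that is closed under supersets. For all sufficiently large $n$ there are rooted communication patterns $\cp_1,\dots,\cp_r$ such that, for nonempty $J$, the set $\{\cp_i\mid i\in J\}$ solves set agreement iff $J\in\mathcal U$.
\end{corollary}
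\begin{proof}
Choose a different prime $p_K$ for each subset $K\notin\mathcal U$. Let $\cp_i$ have spectrum $\{p_K\mid i\in K,\ K\notin\mathcal U\}$. The spectra indexed by $J$ have a common element iff $J$ is contained in some $K\notin\mathcal U$, that is, iff $J\notin\mathcal U$.
\end{proof}

\section{The power of composition}\label{sec.gain}

So far, composing patterns has lowered the number of decisions from $n$ to $n-1$. With labels it can lower it from $n$ to $2$. Here we need Th.~\ref{th.complete} for $k=2$.

\begin{theorem}\label{th.collapse}
Let $n\geq3$. For each prime $p$ there is a rooted pattern complex $Q_p$ (with labels) such that $Q_p$ does not solve $(n-1)$-set agreement, whereas $\{Q_p,Q_q\}$ solves $2$-set agreement whenever $p\neq q$.
\end{theorem}
\begin{proof}
Let $\Lambda:=\ZZ[1/p]$. We construct a rooted $Q_p$ that has a weighting over $\FF_p$, and that has an admissible chain map over $\Lambda$ which is zero in degree $2$. This suffices. By Th.~\ref{th.spectrum}, $Q_p$ does not solve set agreement. By Prop.~\ref{prop.sound}, it has no Sperner $2$-chain in any characteristic other than $p$. In characteristic $p$, $Q_q$ has none. So $\{Q_p,Q_q\}$ solves $2$-set agreement by Th.~\ref{th.complete}.

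\medskip
{\bf The labels.} For nonempty $B\subseteq A$, let $\GG_B$ be the following groupoid. Its objects are the agents in $B$. Its arrows from $a$ to $b$ are the chains $c\in C_1(\Delta_B;\Lambda)$ with $\partial c=b-a$, and composition is addition. Note that $\GG_B\cap\GG_{B'}=\GG_{B\cap B'}$, where $\GG_\emptyset$ is empty.

The groupoid $\GG_B$ is connected, and its group at any object is the group of $1$-cycles, which is isomorphic to some $\Lambda^d$. So its nerve has the homology of the group $\Lambda^d$. This group is the direct limit of copies of $\ZZ^d$ under multiplication by $p$. That map acts as $p^i=0$ on $H_i(\ZZ^d;\FF_p)=\bigwedge^i\FF_p^d$ for $i\geq1$. Hence the nerve has zero reduced homology over $\FF_p$.

Send each object of the nerve of $\GG_A$ to itself, each arrow $c$ to the chain $c$, and all higher simplices to zero. This is a chain map to $C_*(\Delta_A;\Lambda)$, since the boundary of a $2$-simplex $(c,c')$ is sent to $c'-(c+c')+c=0$. It sends chains of the nerve of $\GG_B$ to chains of $\Delta_B$.

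Regard the nerve of $\GG_A$ as a $\Delta$-complex, by forgetting degeneracies, which does not change homology. Its second barycentric subdivision is an infinite simplicial complex $K$. Let $K_B$ be the subcomplex that subdivides the nerve of $\GG_B$. Choose a cellular approximation of the identity from $K$ to the nerve that respects these subcomplexes, by induction on $|B|$. Composing with the chain map above gives an augmentation-preserving chain map
\[\psi:C_*(K;\Lambda)\to C_*(\Delta_A;\Lambda)\]
that is zero in degree $2$ and sends chains of $K_B$ to chains of $\Delta_B$.

For a vertex $x$ of $K$, let $B(x)$ be the least $B$ with $x\in K_B$. A simplex of $K$ is a flag of cells of the first subdivision. So the sets $B(x)$ of its vertices are linearly ordered by inclusion, and the simplex is in $K_B$ iff they are all contained in $B$.

\medskip
{\bf The complex.} Let $\hat K$ be the infinite chromatic complex with vertices $(a,x)$ of colour $a$, for $a\in A$ and $x$ a vertex of $K$. Vertices of distinct colours form a simplex if their second components form a simplex of $K$. Put $N(a,x):=\{a\}\cup B(x)$. In each facet all agents hear the smallest of the nonempty sets $B(x)$, so its graph is rooted. Let $\pr:\hat K\to K$ be the projection. Then $\psi\circ\pr_\#$ is admissible and zero in degree $2$.

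Let $\hat K_B$ consist of the simplices $\tau$ with $N(\tau)\subseteq B$. These are the simplices with colours in $B$ that project into $K_B$. We claim that
\begin{equation}\label{eq.acyclic}
\tilde H_{|B|-2}(\hat K_B;\FF_p)=0\qquad\text{for }|B|\geq2.
\end{equation}
For $\sigma\in K_B$, let $J(\sigma)\subseteq\hat K_B$ be the join of the $|B|$ nonempty discrete sets $\{a\}\times\sigma$, $a\in B$. Its reduced homology vanishes in degrees up to $|B|-2$. The acyclic carrier construction therefore gives an augmentation-preserving chain map $h$ from $K_B$ to $\hat K_B$, defined in degrees up to $|B|-1$ and carried by $J$. Both $h\circ\pr_\#$ and the identity are carried by $\tau\mapsto J(\pr\tau)$, so they are chain homotopic in degrees up to $|B|-2$. A reduced $(|B|-2)$-cycle $y$ is thus homologous to $h(\pr_\#y)$. Since $\pr_\#y$ bounds in $K_B$, this proves (\ref{eq.acyclic}).

\medskip
{\bf The weighting.} We choose chains $z_B\in C_{|B|-1}(\hat K_B;\FF_p)$ by induction on $|B|$. Let $z_{\{a\}}$ be a vertex of $\hat K_{\{a\}}$. For $B=\{a_0<\dots<a_j\}$ with $j\geq1$ we require
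\[\partial z_B=\sum_i(-1)^iz_{B\setminus\{a_i\}}.\]
The right-hand side is a reduced cycle of $\hat K_B$, so $z_B$ exists by (\ref{eq.acyclic}). Comparing coefficients gives, for each simplex $\rho$ with colours $B\setminus\{a\}$,
\[\sum_{\tau\supseteq\rho}z_B(\tau)=z_{B\setminus\{a\}}(\rho).\]
Summing over $\rho$ shows that all $z_B$ have total $1$. The right-hand side is zero if $a\in N(\rho)$. So $z_A$ is a weighting. Let $Q_p$ be the finite complex generated by the facets in its support. It is rooted, and the chain map $\psi\circ\pr_\#$ restricts to it.
\end{proof}

\begin{proposition}\label{prop.consensus}
Let $\PP$ be a set of rooted pattern complexes, none of which solves set agreement on its own. Then $\PP$ does not solve consensus.
\end{proposition}
\begin{proof}
First consider two agents $a,b$. Call a path \emph{crossing} if it joins a vertex with $N=\{a\}$ to a vertex with $N=\{b\}$. If there is a weighting over some field, then some connected component has a nonzero total. Computing this total at the vertices of either colour shows that the component contains a crossing path. Conversely, a simple crossing path has odd length, and the alternating weights $1,-1,\dots,1$ form a weighting over every field. By Prop.~\ref{prop.compose}, the existence of a crossing path is therefore preserved by composition.

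Now let $n$ be arbitrary and fix $a\neq b$. Let $P_{ab}$ be the two-agent complex generated by the edges $\tau$ of $P$ with $N(\tau)=\{a,b\}$. Every $P\in\PP$ has a weighting $z$ over some field, by Th.~\ref{th.spectrum}. We obtain a weighting of $P_{ab}$ by removing the other agents one at a time.

To remove $c$, give each ridge missing $c$ the sum of the weights of its facets. Interior ridges get weight zero, so this is a function of total $1$ on the ridges with $N=A\setminus\{c\}$. Consider a simplex $\rho$ that misses $c$ and one further agent $d$, with $d\in N(\rho)$. The sum of the new weights over $\rho$ is the sum of $z$ over all facets containing $\rho$. Group these facets by their ridges missing $d$. All those ridges are interior, so the sum is zero, as required.

Thus each $P_{ab}$ has a crossing path. By the definition of composition, $(P;Q)_{ab}=P_{ab};Q_{ab}$. So every composition of members of $\PP$ contains a crossing path. A $1$-election would be constant on this path, but would equal $a$ at one end and $b$ at the other.
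\end{proof}

\section{Conclusion and further research}\label{sec.conclusion}

\paragraph*{Conclusion} For rooted communication patterns, Sperner chains over prime fields account for every impossibility of $k$-set agreement. For $k=n-1$ all that matters about such a pattern is its spectrum, which is determined by one round and turns composition into intersection. Patterns that fail for different primes succeed together.

\paragraph*{Other values of $k$} For $1<k<n-1$, Th.~\ref{th.complete} still quantifies over all compositions, and we make no claim about decidability. It would be useful to find classes of patterns for which a law like Prop.~\ref{prop.compose} holds in these degrees.

\paragraph*{Labels and rounds} We do not know whether Th.~\ref{th.collapse} holds for all $n$ without labels. For $n=3$, the patterns $\MM$ and $\TT$ give such a pair. We also have not bounded the number of rounds used by our protocols. It depends on the order of the obstruction and on the modulus of continuity of the extension in Th.~\ref{th.complete}.

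\paragraph*{Patterns that are not rooted} A nonempty spectrum rules out set agreement for any pattern. Ex.~\ref{ex.nonrooted} shows that groups that never communicate give further obstructions, which remain to be described.

\end{document}
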